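# Path-wise $f$-DP Accounting: Sharp Stability and Higher-Order Barriers

Claude

*Autonomous unpublished manuscript*

## Abstract

The natural $f$-DP filter, which tracks the tensor product of trade-off functions along the realized path, is invalid under fully adaptive composition. We determine how accurate it is when every path ends within $\Delta$ of the budget from both sides, in $\Delta$-divergence. The worst-case error is $\Theta(1/\ln\ln(1/\Delta))$ over all budgets and $\Theta(1/\ln(1/\Delta))$ for a fixed Gaussian budget. For a Gaussian budget, steps of size $\rho$ in a seventh-moment sense, and $\Delta\le\rho^{40}$, it is $\Theta(\min\{\rho^2,1/\ln(1/\Delta)\})$. Each lower bound is attained by a composition that passes the filter and makes one adaptive decision. The small-step upper bound rests on a fully adaptive Edgeworth theorem, which has error $O(\rho^2)$ when four cumulant totals are nearly the same on all paths and the total variance is bounded below. This order is also a barrier for DP-SGD. With adaptive sampling rates in $[q/2,q]$ and about $q^{-2}$ steps, every accountant based on a fixed number of continuous statistics has worst-case error $\Omega(q^2)$ as $q\to0$.

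## 1 Introduction

When the mechanisms in a differentially private (DP) computation are fixed in advance, the tensor product of their trade-off functions describes its privacy exactly (Dong et al., 2022). In fully adaptive composition, earlier outputs determine the later mechanisms and their privacy parameters. An accountant can still compute the product along the path it observes, but this product need not describe the interaction as a whole.

Tran et al. (2026) show that keeping every path product within a budget does not guarantee that budget. They also prove a central limit theorem (CLT): if the steps are small and all paths have nearly the same total privacy loss means and variances, the composition is approximately Gaussian DP (GDP). They ask whether tracking higher moments can close the remaining gap.

The counterexample and the CLT use different kinds of hypotheses. The filter constrains paths from one side, while the CLT requires them to agree. The strongest form of agreement is agreement of the entire trade-off function, so we ask:

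*If all path products are close to one curve, how close to that curve is the adaptive composition?*

**Sharp stability.** Exact agreement makes path-wise accounting exact, but this conclusion is very unstable. To ensure error $\eta$ for every budget, it is necessary and sufficient that the paths agree to $e^{\Theta(1/\eta)}$ digits. A fixed Gaussian budget needs $\Theta(1/\eta)$ digits. The upper bounds assume nothing about moments, step sizes or the number of steps.

**A barrier at second order.** For steps of size $\rho$ and constant total variance, agreement of four cumulants gives error $O(\rho^2)$. Further information does surprisingly little. Even agreement of the whole curve with a Gaussian one to within $e^{-1/\rho^2}$ leaves a worst-case error of order $\rho^2$.

**Contributions.**

1. If all path products are within $\Delta$ of the budget, the worst-case error over all budgets is $\Theta(1/\ln\ln(1/\Delta))$. For a fixed GDP budget it is $\Theta(1/\ln(1/\Delta))$. (Theorems 3.2 and 3.3)
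2. We prove a fully adaptive Edgeworth theorem under a seventh-moment condition. For a fixed GDP budget and $\Delta\le\rho^{40}$, it leads to the sharp rate $\min\{\rho^2,1/\ln(1/\Delta)\}$. (Theorems 4.2 and 4.3)
3. For small $q$, we construct two DP-SGD schedules that agree on any $k$ prescribed continuous statistics, and whose privacy profiles agree to any prescribed power of $q$. Choosing between them adaptively raises $\delta$ by order $q^2$. (Theorem 4.4)

**Related work.** Rogers et al. (2016) introduced privacy filters. Valid filters are known for Rényi DP (Feldman and Zrnic, 2021) and GDP (Smith and Thakurta, 2022; Koskela et al., 2023). Regehr et al. (2026) found the failure of the natural filter independently of Tran et al., including for GDP budgets. For symmetric queries and $(\varepsilon,\delta)$ budgets, they bound the damage by polylogarithmic factors. We study whether the damage vanishes as the paths come to agree, and how fast.

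The qualitative form of this question is the subject of the principle of conditioning (Jakubowski, 1986). We use its normalized exponential martingale, which also underlies Rényi filters. The sharp rates are, to our knowledge, new. Zheng et al. (2020) and Wang et al. (2022) develop Edgeworth accounting for fixed schedules, and Mykland (1993) gives martingale expansions for smooth test functions. The CLT of Tran et al. uses the Berry–Esseen bound of Fan (2019). Our small-step proof combines Lindeberg's method with an induction in the spirit of Bolthausen (1982).

## 2 Background

**Differential Privacy.** Fix two neighbouring datasets. A pair of output distributions $(P,Q)$ has a trade-off function $f$, a privacy loss $L=\ln(dP/dQ)$, and a privacy profile

$$H(e^\varepsilon)=\mathbb E_P[g_\varepsilon(L)],\qquad g_\varepsilon(x)=[1-e^{\varepsilon-x}]_+,\qquad\varepsilon\in\mathbb R.$$

The profile is the smallest $\delta$ at level $\varepsilon$ in this direction. Profiles and trade-off functions determine each other, and $f_1\ge f_2$ if and only if $H_1\le H_2$. A supremum of profiles is a profile. The reversed pair satisfies $H(\gamma)=1-\gamma+\gamma H^{\rm rev}(1/\gamma)$. See Tran et al. (2026, Appendix A) for these facts.

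We measure distances by the symmetrized $\Delta$-divergence (Kaissis et al., 2024),

$$d(f_1,f_2)=\sup_{\gamma>0}\frac{|H_1(\gamma)-H_2(\gamma)|}{1+\gamma}.$$

Write $\phi_v$ for the $\mathcal N(0,v)$ density. The $\mu$-GDP trade-off function $G_\mu$ has privacy loss $\mathcal N(\mu^2/2,\mu^2)$ under $P$ and profile $H_\mu$. The letters $c,C$ denote positive constants that may change between occurrences.

**Fully Adaptive Composition.** At step $t\le T$, a pair $(P_t,Q_t)$ is chosen measurably from the history $y_{1:t-1}$. Let $f_t$ be its exact trade-off function and $L_t$ its privacy loss. Early stopping is represented by steps with $P_t=Q_t$.

A transcript $y$ has the *path product* $f_y=f_1\otimes\cdots\otimes f_T$, which describes independent runs of the pairs selected along $y$. The actual transcript distributions have trade-off function $f_{\rm ad}$. Their profiles are $H_y$ and $H_{\rm ad}$. A composition *passes the natural filter* with budget $f_B$ if $f_y\ge f_B$ for all $y$. All partial products then satisfy the budget too.

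## 3 Stability of the Natural $f$-DP Filter

**Definition 3.1.** A composition is *$\Delta$-tight* for $f_B$ if $d(f_y,f_B)\le\Delta$ for every $y$.

**Arbitrary Budgets.** Our first result is uniform over budgets, mechanisms and composition lengths.

**Theorem 3.2.** *There are absolute constants $c,C,\Delta_0>0$ such that the following hold for $0<\Delta\le\Delta_0$.*

1. *Every composition that is $\Delta$-tight for a budget $f_B$ satisfies*
$$d(f_{\rm ad},f_B)\le\frac{C}{\ln\ln(1/\Delta)}.$$
2. *There are a budget $f_B$ and a two-step composition that is $\Delta$-tight for $f_B$, passes the natural filter, and satisfies*
$$H_{\rm ad}(1)\ge H_B(1)+\frac{c}{\ln\ln(1/\Delta)}.$$

In particular, $0$-tightness implies $f_{\rm ad}=f_B$. Since $H(1)$ is the total variation distance, symmetrizing the budget does not remove the violation in part 2.

For the upper bound, path-wise control of Rényi divergences of order below one transfers to the adaptive composition. Analytic continuation then controls the privacy loss distribution up to frequencies of order $\ln\ln(1/\Delta)$ (Appendix A).

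For the lower bound, the first privacy loss is very smooth and the second lies on a lattice. In a path product the two are independent, and the first almost erases the lattice. An adaptive analyst instead shifts the lattice to cancel the first loss modulo the spacing. The total loss then avoids a neighbourhood of the decision threshold, which makes testing easier (Appendix B).

**Gaussian Budgets.** Here one of the logarithms disappears.

**Theorem 3.3.** *Fix $\mu>0$. There are $c,C,\Delta_0>0$, depending only on $\mu$, such that the following hold for $0<\Delta\le\Delta_0$.*

1. *Every composition that is $\Delta$-tight for $G_\mu$ satisfies $d(f_{\rm ad},G_\mu)\le C/\ln(1/\Delta)$.*
2. *Some composition that is $\Delta$-tight for $G_\mu$ passes the natural filter with this budget and satisfies $H_{\rm ad}(1)\ge H_\mu(1)+c/\ln(1/\Delta)$.*

Thus uniform Gaussian convergence of the path products is enough for a fully adaptive CLT, with no moment conditions. The logarithmic rate cannot be improved.

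## 4 Higher-Order Fully Adaptive Accounting

**Fully Adaptive Edgeworth Theorem.** Let $\kappa_{j,t}$ be the $j$-th cumulant of $L_t$ under $P_t$, given the history.

**Definition 4.1.** A composition is *$\rho$-small* if, at every step and history, $L_t$ has a finite seventh moment under $P_t$ and

$$\mathbb E_{P_t}|L_t-\kappa_{1,t}|^7\le\rho^5\kappa_{2,t}.$$

Pure $(\rho/2)$-DP steps are $\rho$-small. Subsampled Gaussian steps with rates at most $q\ll1$ and noise multipliers in a fixed compact subset of $(0,\infty)$ are $O(q)$-small (Lemma D.1).

**Theorem 4.2.** *Let $0<\rho\le1$, and let $m_1,\dots,m_4$ be constants with $m_2\ge\rho^2$. Suppose a $\rho$-small composition satisfies, on every path,*

$$\Big|\sum_t\kappa_{1,t}-m_1\Big|\le\rho^2,\qquad\Big|\sum_t\kappa_{j,t}-m_j\Big|\le\rho^j\quad(j=2,3,4).$$

*Then, for an absolute constant $C$ and every $\varepsilon\in\mathbb R$,*

$$\Big|H_{\rm ad}(e^\varepsilon)-\int g_\varepsilon(x+m_1)\Big(\phi_{m_2}(x)-\frac{m_3}{6}\phi_{m_2}'''(x)\Big)dx\Big|\le C\rho^2\big(1+m_2^{-1/2}\big).$$

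The CLT of Tran et al. controls two cumulants under a third-moment condition. At constant total variance its error bound is at best of order $\rho\ln(1/\rho)$, and their small-$q$ filter has error $O(\sqrt q)$. Under our stronger hypotheses, the Edgeworth curve has error $O(\rho^2)$, which is $O(q^2)$ for DP-SGD.

The main difficulty is the kink of $g_\varepsilon$. We show that the analyst cannot concentrate the privacy loss near it (Appendix C). The resulting order $\rho^2$ is optimal even under far stronger hypotheses.

**Theorem 4.3.** *Fix $\mu>0$. There are $c,C,\Delta_0>0$, depending only on $\mu$, with the following property. Let $0<\rho\le1$ and $0<\Delta\le\min\{\Delta_0,\rho^{40}\}$, and put $\eta=\min\{\rho^2,1/\ln(1/\Delta)\}$.*

1. *Every $\rho$-small composition that is $\Delta$-tight for $G_\mu$ satisfies $d(f_{\rm ad},G_\mu)\le C\eta$.*
2. *Some such composition passes the natural filter with budget $G_\mu$ and satisfies $H_{\rm ad}(1)\ge H_\mu(1)+c\eta$. It uses only Gaussian and binary mechanisms and makes one adaptive decision.*

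**A Barrier for Subsampled Gaussian Mechanisms.** The preceding examples use lattices, but the barrier also appears in DP-SGD. A step with sampling rate $q_t$ and noise multiplier $\sigma$ has the remove pair

$$P_t=(1-q_t)\mathcal N(0,\sigma^2)+q_t\mathcal N(1,\sigma^2),\qquad Q_t=\mathcal N(0,\sigma^2).$$

**Theorem 4.4.** *Fix $\sigma>0$, $\varepsilon\ge0$ and integers $k\ge1$, $N\ge4$. There are $c,C,q_0>0$, depending only on these parameters, with the following property. Let $0<q\le q_0$, $n=\lceil q^{-2}\rceil$ and $T=n+k+N+2$. For every continuous $\Psi:[q/2,q]^T\to\mathbb R^k$, there are rate schedules $A,A'\in[q/2,q]^T$ that share their first $n$ steps and satisfy:*

1. *$\Psi(A)=\Psi(A')$, and their total privacy losses have the same first $N$ cumulants under $P$.*
2. *$\sup_\gamma|H_A(\gamma)-H_{A'}(\gamma)|\le Cq^{N+1}$.*
3. *Some rule that selects $A$ or $A'$ after step $n$ has*
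$$H_{\rm ad}(e^\varepsilon)\ge\max\{H_A(e^\varepsilon),H_{A'}(e^\varepsilon)\}+cq^2.$$

The map $\Psi$ may depend on $q$. It can record moments, Rényi divergences, Fourier coefficients or values of the exact path profile. An accountant whose answer is a function of $\Psi$ gives the same answer for $A$ and for the adaptive composition, so it errs by at least $cq^2/2$ on one of them. By Theorem 4.2, the excess in part 3 is also $O(q^2)$.

The proof uses the Borsuk–Ulam theorem to find two short final blocks that $\Psi$ cannot separate (Appendix D).

## 5 Discussion and Conclusions

These results give a quantitative answer to the question of Tran et al. on higher moments. Controlling four cumulants reduces the approximation error for adaptive DP-SGD to order $q^2$, and no fixed number of further statistics improves this order. For unrestricted mechanisms, even agreement of entire trade-off functions gives only logarithmic or doubly logarithmic accuracy.

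Our bounds are additive, concern a fixed neighbouring pair, and have unspecified constants. They are therefore not numerical certificates at very small $\delta$. The budget in Theorem 3.2(2) depends on $\Delta$ and allows infinite privacy loss. The exponent $40$ in Theorem 4.3 is not optimized.

## References

- E. Bolthausen. Exact convergence rates in some martingale central limit theorems. *Ann. Probab.*, 1982.
- J. Dong, A. Roth and W. Su. Gaussian differential privacy. *JRSS B*, 2022.
- X. Fan. Exact rates of convergence in some martingale central limit theorems. *J. Math. Anal. Appl.*, 2019.
- V. Feldman and T. Zrnic. Individual privacy accounting via a Rényi filter. *NeurIPS*, 2021.
- A. Jakubowski. Principle of conditioning in limit theorems for sums of random variables. *Ann. Probab.*, 1986.
- G. Kaissis et al. Beyond the calibration point: Mechanism comparison in differential privacy. *ICML*, 2024.
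- A. W. Kemp. Characterizations of a discrete normal distribution. *J. Statist. Plann. Inference*, 1997.
- A. Koskela, M. Tobaben and A. Honkela. Individual privacy accounting with Gaussian differential privacy. *ICLR*, 2023.
- P. Mykland. Asymptotic expansions for martingales. *Ann. Probab.*, 1993.
- M. Regehr et al. Privacy filters are captured by residues: A characterization of free natural filters and the cost of adaptivity. arXiv:2602.15815, 2026.
- R. Rogers, A. Roth, J. Ullman and S. Vadhan. Privacy odometers and filters: Pay-as-you-go composition. *NeurIPS*, 2016.
- A. Smith and A. Thakurta. Fully adaptive composition for Gaussian differential privacy. arXiv, 2022.
- L. Tran, A. Koskela, O. Räisä and A. Honkela. $f$-Differential privacy filters: Validity and approximate solutions. arXiv:2602.06756, 2026.
- H. Wang et al. Edgeworth accountant: An analytical approach to differential privacy composition. arXiv:2206.04236, 2022.
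- Q. Zheng, J. Dong, Q. Long and W. Su. Sharp composition bounds for Gaussian differential privacy via Edgeworth expansion. *ICML*, 2020.

## A Proofs of the Stability Bounds

Our Fourier convention is $\widehat K(u)=\int e^{iux}K(x)\,dx$.

### A.1 Hellinger Transforms

For a pair with densities $p,q$, let its *Hellinger measure* $\nu$ be the image of the measure $\sqrt{pq}$ under $L$. The classical Hellinger transform

$$M(z)=\int e^{zx}\nu(dx)=\int p^{1/2+z}q^{1/2-z}$$

is analytic on $|\Re z|<1/2$ and bounded by $1$ there. It is multiplicative under tensor products.

Put $E(x)=e^{-|x|/2}$. Since $1-H(\gamma)=\int\min(p,\gamma q)$,

$$b(x):=e^{-x/2}\big(1-H(e^x)\big)=(\nu*E)(x),\qquad0\le b\le E.$$

Hence $d(f_1,f_2)=\sup_x|b_1(x)-b_2(x)|/(2\cosh(x/2))$. From $\int e^{zx}E(x)\,dx=(1/4-z^2)^{-1}$ we obtain

$$M(z)=(1/4-z^2)\int e^{zx}b(x)\,dx,\qquad b(x)=\frac1{2\pi}\int\frac{e^{-iux}M(iu)}{1/4+u^2}\,du.\tag{1}$$

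In particular,

$$d(f_1,f_2)\le\frac1{4\pi}\int\frac{|M_1(iu)-M_2(iu)|}{1/4+u^2}\,du\le\frac12\sup_u|M_1(iu)-M_2(iu)|.\tag{2}$$

**Lemma A.1.** *Consider a composition that is $\Delta$-tight for $f_B$, with $0<\Delta\le1$. Put $D=M_{\rm ad}-M_B$ and $\beta(z)=14(1+|z|^2)\Delta^{1/4}$. For $|\Re z|\le1/4$:*

1. *If $z$ is real, then $|D(z)|\le\beta(z)$.*
2. *If $\beta(z)\le|M_B(z)|/2$, then $|D(z)|\le2\beta(z)/|M_B(z)|$.*

*Proof.* We have $|b_y(x)-b_B(x)|\le\min\{2\Delta e^{|x|/2},e^{-|x|/2}\}$. Splitting the first integral in (1) at $|x|=\ln(1/\Delta)$ gives $|M_y(z)-M_B(z)|\le\beta(z)$.

Write $M_y=\prod_tM_t$, where $M_t$ depends only on $y_{1:t-1}$, and let $p,q$ be the transcript densities. If $\inf_y|M_y(z)|>0$, then

$$\int\frac{p(y)^{1/2+z}q(y)^{1/2-z}}{M_y(z)}=1.\tag{3}$$

Indeed, the integral converges absolutely. Integrating out $y_T,\dots,y_1$ in turn cancels one factor $M_t$ at a time.

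For real $z$, the integral over $\{pq>0\}$ is at most $1$ even if the infimum vanishes, by Tonelli's theorem. Thus $\inf_yM_y(z)\le M_{\rm ad}(z)\le\sup_yM_y(z)$, which proves part 1.

In part 2, $|M_y|\ge|M_B|/2>0$. By (3), $D=\int p^{1/2+z}q^{1/2-z}(M_y-M_B)/M_y$, and the bound follows. ∎

### A.2 Proof of Theorem 3.2(1)

We have $|D|\le2$ on the strip and $|D|\le15\Delta^{1/4}$ on $[-1/4,1/4]$. Put $A=-\ln(7.5\Delta^{1/4})$, which exceeds $1$ for small $\Delta$.

The function $\frac12D(z)\exp(Ae^{2\pi iz})$ is bounded and analytic on the half-strip $|\Re z|\le1/4$, $\Im z\ge0$. Its modulus is at most $1$ on the base. The same holds on the sides, where $e^{2\pi iz}$ is purely imaginary. The Phragmén–Lindelöf principle and conjugate symmetry give

$$|D(iu)|\le2\exp(-Ae^{-2\pi|u|}).$$

Splitting the integral in (2) at $|u|=(\ln A)/(4\pi)$ yields $d(f_{\rm ad},f_B)\le e^{-\sqrt A}+4/\ln A$. ∎

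### A.3 Proof of Theorem 3.3(1)

Here $M_B(iu)=\exp(-\mu^2(1/4+u^2)/2)$. Put $U^2=\ln(1/\Delta)/(4\mu^2)$. For small $\Delta$ and $|u|\le U$, Lemma A.1 gives

$$|D(iu)|\le CU^2\Delta^{1/8}\le U^{-2}.$$

Hence both $M_{\rm ad}$ and $M_B$ satisfy $\int_{-U}^U|M(iu)|\,du\le C$. For either Hellinger measure and every $a\in\mathbb R$,

$$\int\Big(\frac{\sin(U(x-a)/2)}{U(x-a)/2}\Big)^2\nu(dx)=\frac1U\int_{-U}^U\Big(1-\frac{|u|}U\Big)e^{-iua}M(iu)\,du\le\frac CU.$$

So both measures give mass at most $C/U$ to every interval of length $1/U$.

Fix a smooth $\zeta:\mathbb R\to[0,1]$ that is supported in $[-1,1]$ and equals $1$ on $[-1/2,1/2]$. Write $E=E_0+E_1$, where $\widehat E_0(u)=\zeta(u/U)/(1/4+u^2)$. Fourier inversion gives $|(\nu_{\rm ad}-\nu_B)*E_0|\le U^{-2}$.

Moreover, $\|\widehat E_1\|_1\le C/U$ and $\|\widehat E_1''\|_1\le C/U^3$, so

$$|E_1(x)|\le\frac{C}{U(1+U^2x^2)}.$$

Summing over intervals of length $1/U$ gives $|\nu*E_1|\le C/U^2$ for both measures. Therefore $\|b_{\rm ad}-b_B\|_\infty\le C/U^2$. ∎

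## B Lattice Counterexamples

### B.1 Proof of Theorem 3.2(2)

**Step 1: A narrow, very smooth density.** Put $R=\ln\ln(1/\Delta)+2$, and define

$$\omega(u)=\exp\Big(-\frac{\cosh u}{\cosh R}\Big),\qquad K(x)=\frac{\widehat\omega(x)^2}{2\pi\int\omega^2}.$$

Then $K$ is an even Schwartz probability density, and $\widehat K=(\omega*\omega)/\int\omega^2$ takes values in $[0,1]$.

We have $\omega\ge1/e$ on $[-R,R]$, and $\omega(u)\le\exp(-e^{|u|-R}/2)$ everywhere. Thus $\int\omega$ and $\int\omega^2$ are both of order $R$. Since $(\omega*\omega)(u)\le2\omega(u/2)\int\omega$, we obtain

$$\widehat K(u)\ge c\quad(|u|\le R),\qquad\widehat K(u)\le C\exp(-e^{|u|/4}/2)\quad(|u|\ge4R).\tag{4}$$

On the lines $\Im u=\pm1$, the integral of $|\omega|$ is $O(R)$. The integral of $|\omega'|$ is $O(1)$, because

$$|\omega'(u\pm i)|\le\frac{\cosh u}{\cosh R}\exp\Big(-\cos(1)\frac{|\sinh u|}{\cosh R}\Big).$$

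Shifting the contour and integrating by parts gives $|\widehat\omega(x)|\le Ce^{-|x|}\min\{R,1/|x|\}$. Hence

$$K(x)\le Ce^{-2|x|}\frac{R}{1+R^2x^2}.\tag{5}$$

**Step 2: The mechanisms.** Put $W=8R$, $h=2\pi/W$ and $K^\theta=h\sum_{x\in\theta+h\mathbb Z}K(x)\delta_x$.

Any measure $\nu$ with $\int e^{\pm x/2}d\nu\le1$ is a Hellinger measure. To realize it, take $P=e^{x/2}\nu$ and $Q=e^{-x/2}\nu$, and place their missing masses at $+\infty$ and $-\infty$, respectively. The output then equals its own privacy loss.

By (5) and $h\le1/R$, there is an absolute $a\in(0,1]$ for which $aK\,dx$ and all the measures $aK^\theta$ qualify. The first step uses $aK\,dx$. After a finite output $y_1$, the second step uses $aK^\theta$ with $\theta=h/2-y_1$. After an infinite output it uses $\theta=0$.

**Step 3: The path products agree.** Let $f_*$ have Hellinger measure $a^2(K*K)\,dx$. Poisson summation gives

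$$M_y(iu)=a^2\widehat K(u)\sum_{j\in\mathbb Z}e^{ijW\theta}\widehat K(u-jW).$$

The term $j=0$ is $M_*(iu)$. In every other term, one of $|u|$ and $|u-jW|$ is at least $4|j|R$. By (4), for small $\Delta$,

$$|M_y(iu)-M_*(iu)|\le C\exp(-e^R/2)\le\Delta.$$

So $d(f_y,f_*)\le\Delta/2$ by (2). Define the budget by $H_B=\sup_yH_y$. Then $d(f_B,f_*)\le\Delta/2$, and the composition is $\Delta$-tight and passes the filter.

**Step 4: The violation.** Every finite total loss lies in $h/2+h\mathbb Z$, and $\nu_{\rm ad}$ gives a point $x$ of this lattice mass $a^2h(K*K)(x)$. Thus $M_{\rm ad}(iu)=a^2\sum_j(-1)^j\widehat K(u-jW)^2$. By (1) and $H(1)=1-b(0)$,

$$H_{\rm ad}(1)-H_*(1)=\frac{a^2}{2\pi}\int\widehat K(u)^2S(u)\,du,\qquad S(u)=\sum_{j\ne0}\frac{(-1)^{j+1}}{1/4+(u+jW)^2}.$$

For $|u|\le W/2$, the sums over $j>0$ and $j<0$ are alternating with terms of decreasing size. Their first two terms give $S(u)\ge c/W^2$. Also $|S|\le C$ everywhere. By (4), the integral is at least $cR/W^2-C\Delta$. Since $H_B(1)\le H_*(1)+\Delta$, the violation is at least $c/R$ for small $\Delta$. ∎

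### B.2 Proof of Theorems 3.3(2) and 4.3(2)

The first statement follows from the second with $\rho=1$.

Put $v=(\mu-\Delta)^2/2$ and $h_*=\min\{\rho,c_1/\sqrt{\ln(1/\Delta)}\}$. For small $\Delta$, we can choose $h\in[h_*/2,h_*]$ such that $v/h$ is an integer. Take $c_1=c_1(\mu)$ small enough that $e^{-\pi^2v/h^2}\le\Delta^2$. Poisson summation gives

$$h\sum_{x\in\theta+h\mathbb Z}\phi_s(x)=1+O(\Delta^2)\quad\text{uniformly in }\theta\text{ and }s\ge v/2.\tag{6}$$

**Step 1: The mechanisms.** First run enough equal Gaussian steps that each is $\rho$-small and their total loss $X$ has law $\mathcal N(\pm v/2,v)$. Upper signs refer to $P$ and lower signs to $Q$.

Then choose $\theta\in[0,h)$ with $\theta\equiv h/2-X\pmod h$. Release $x\in\theta+h\mathbb Z$ with probability proportional to $\phi_v(x\mp v/2)$. The two normalizing constants coincide because $v\in h\mathbb Z$, so this release has privacy loss exactly $x$. Step 4 splits it into small steps.

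**Step 2: The path products pass the filter.** Hold $\theta$ fixed. We have

$$\phi_v(l-x\mp v/2)\,\phi_v(x\mp v/2)=\phi_{2v}(l\mp v)\,\phi_{v/2}(x-l/2).$$

By (6), the total loss of the path product has densities $(1+O(\Delta^2))\phi_{2v}(l\mp v)$. Hence $H_y$ and $H_y^{\rm rev}$ both equal $(1+O(\Delta^2))H_{\mu-\Delta}$, uniformly in $\gamma$.

With $\Phi$ the standard normal distribution function,

$$H_m(e^\varepsilon)=\Phi(m/2-\varepsilon/m)-e^\varepsilon\Phi(-m/2-\varepsilon/m),\qquad\partial_mH_m(e^\varepsilon)=\phi_1(m/2-\varepsilon/m).$$

The ratio $\Phi/\phi_1$ is bounded on $(-\infty,\mu/2]$. So $\partial_m\ln H_m(\gamma)\ge c$ for $\gamma\ge1$ and $m\le\mu$, and therefore $H_\mu\ge e^{c\Delta}H_{\mu-\Delta}$ on $\gamma\ge1$.

For small $\Delta$, it follows that $H_y,H_y^{\rm rev}\le H_\mu$ on $\gamma\ge1$. The reversal identity extends this to all $\gamma$. The derivative formula also gives

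$$0\le H_\mu-H_y\le\Delta/\sqrt{2\pi}+O(\Delta^2)\le\Delta/2.$$

**Step 3: The violation.** In the adaptive composition, the total loss lies in $h/2+h\mathbb Z$. By (6), a point $l$ of this lattice has $P$-probability $(1+O(\Delta^2))h\phi_{2v}(l-v)$.

Put $F(l)=(1-e^{-l})\phi_{2v}(l-v)$. The Euler–Maclaurin formula for the midpoint rule gives

$$H_{\rm ad}(1)=h\sum_{j\ge0}F\big((j+\tfrac12)h\big)+O(\Delta^2)=\int_0^\infty F+\frac{h^2}{24}F'(0)+O(h^4+\Delta^2).$$

Here $\int_0^\infty F=H_{\mu-\Delta}(1)\ge H_\mu(1)-\Delta$, and $F'(0)=\phi_{2v}(v)\ge c$. Since $\Delta\le\rho^{40}$, we have $\Delta/h^2\to0$ as $\Delta\to0$, uniformly in $\rho$. The violation is therefore at least $ch^2$, and $h^2$ is of order $\eta$.

**Step 4: Splitting into bits.** Write $x=\theta+hJ$. Then $\Pr(J=j)\propto\lambda^{j^2}w^j$, where $\lambda=e^{-h^2/(2v)}$ and $w=e^{-\theta h/v\pm h/2}$. Jacobi's triple product states that

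$$\sum_{j\in\mathbb Z}\lambda^{j^2}w^j=\prod_{i\ge1}(1-\lambda^{2i})(1+w\lambda^{2i-1})(1+w^{-1}\lambda^{2i-1}).$$

Comparing generating functions, $J$ has the law of $\sum_i(I_i-I_i')$ for independent bits with odds $w\lambda^{2i-1}$ and $w^{-1}\lambda^{2i-1}$ (cf. Kemp, 1997). The likelihood ratio of all the bits depends only on this sum. Releasing the bits is therefore equivalent to releasing $x$. The loss of each bit takes two values at distance $h\le\rho$, so each bit is a $\rho$-small step.

Finally, keep finitely many bits, enough that the discarded ones all vanish with probability at least $1-\Delta^2$ under both hypotheses and for all $\theta\in[0,h)$. This changes each profile by at most $(1+\gamma)\Delta^2$, and it can only lower $H_y$. All the required conclusions persist. ∎

## C Fully Adaptive Edgeworth Theorem

### C.1 Proof of Theorem 4.2

Work under $P$, and write $\mathbb E_{t-1}$ for expectation given $y_{1:t-1}$. Put $\xi_t=L_t-\kappa_{1,t}$, $X_t=\sum_{i\le t}\xi_i$ and $g(x)=g_\varepsilon(x+m_1)$.

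The function $g$ is bounded and $1$-Lipschitz, and $g''$ is a signed measure of total variation $2$. In particular $|H_{\rm ad}(e^\varepsilon)-\mathbb Eg(X_T)|\le\rho^2$. Hölder's inequality gives

$$\mathbb E_{t-1}|\xi_t|^j\le\rho^{j-2}\kappa_{2,t}\ \ (2\le j\le7),\quad\kappa_{2,t}\le\rho^2,\quad|\kappa_{3,t}|\le\rho\kappa_{2,t},\quad|\kappa_{4,t}|\le2\rho^2\kappa_{2,t}.\tag{7}$$

**Step 1: Remaining cumulants.** Call $r=(s,r_3,r_4)$ *admissible* if $s\ge\rho^2$, $|r_3|\le\rho s$ and $|r_4|\le2\rho^2s$. The admissible vectors form a convex set. Define

$$r^{(t)}=(m_2+2\rho^2,m_3,m_4)-\sum_{i\le t}(\kappa_{2,i},\kappa_{3,i},\kappa_{4,i}),$$

with first coordinate $s_t$. This vector is determined by $y_{1:t-1}$. By hypothesis, $r^{(T)}$ is admissible and $s_T\le3\rho^2$. Adding back the steps and using (7), every $r^{(t)}$ is admissible and $s_t\le s_{t-1}\le2s_t$.

For $i\ge0$ with $S_i:=4^i\rho^2\le s_0$, let $\tau_i=\min\{t:s_t<4S_i\}$. Say that step $t$ has *level* $i$ if $S_i\le s_{t-1}<4S_i$. Define

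$$w_s(x)=\frac{\sqrt s}{\pi(s+x^2)},\qquad a_i=\sup_z\mathbb E\,w_{S_i}(X_{\tau_i}-z).$$

These Cauchy densities satisfy

$$w_s(x+z)\le2(1+z^2/s)\,w_s(x),\qquad w_s*w_{s'}\le2w_s\quad(s'\le s).\tag{8}$$

The conditional variances after $\tau_i$ sum to less than $4S_i$. Doob's inequality, applied conditionally at $\tau_i$, and (8) give

$$\mathbb E\max_{t\ge\tau_i}w_{S_i}(X_t-z)\le Ca_i,\qquad\mathbb E\sum_{t\text{ of level }i}\kappa_{2,t}\,w_{S_i}(X_{t-1}-z)\le CS_ia_i.\tag{9}$$

**Step 2: Anti-concentration.** We claim that

$$a_i\le Cs_0^{-1/2}\quad\text{for all }i.\tag{10}$$

Fix $i$ and $z$, and put $U(x,s)=(w_{S_i}*\phi_s)(x-z)$. Then $\partial_sU=\frac12\partial_x^2U$ and $U(0,s_0)\le s_0^{-1/2}$. By (8), $U(x,s)\ge cw_{S_i}(x-z)$ for $s<4S_i$. Also $|\partial_x^jU(x,s)|\le Cs^{-j/2}w_s(x-z)$ for $s\ge S_i$ and $j=3,4$.

A step $t\le\tau_i$ has some level $l>i$. Expand $U$ around $(X_{t-1},s_t)$, to second order in $x$ and to first order in $s$. By (7) and (8),

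$$|\mathbb E_{t-1}U(X_t,s_t)-U(X_{t-1},s_{t-1})|\le C\rho S_l^{-3/2}\kappa_{2,t}\,w_{S_l}(X_{t-1}-z).$$

Summing up to $\tau_i$ and applying (9) gives

$$a_i\le Cs_0^{-1/2}+C\sum_{l>i}2^{-l}a_l.$$

Downward induction yields $a_i\le Cs_0^{-1/2}\prod_{l>i}(1+C2^{-l})$, which proves (10).

**Step 3: A fourth-order kernel.** For admissible $r$, define a real, possibly signed kernel $K_r$ by

$$\widehat K_r(u)=\exp\Big(-\frac{su^2}2-\frac{ir_3u^3}6+\frac{r_4u^4}{24}-\rho^4su^6\Big).$$

Since $\rho^2u^4\le u^2/4+\rho^4u^6$, we have $|\widehat K_r(u)|\le e^{-su^2/4}$. As a polynomial in $u\sqrt s$, the exponent has coefficients bounded by $1$. Fourier inversion and integration by parts therefore give

$$|K_r^{(j)}(x)|\le Cs^{-(j+1)/2}(1+x^2/s)^{-2}\le Cs^{-j/2}w_s(x),\qquad0\le j\le16.\tag{11}$$

Put $V(x,r)=\int g(x+z)K_r(z)\,dz$. Placing two derivatives on $g$, we obtain

$$|\partial_x^jV(x,r)|\le Cs^{1-j/2}\int w_s(x-z)\,|g''|(dz),\qquad2\le j\le18.\tag{12}$$

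**Step 4: Replacing one step.** Consider a step $t$ of level $i$, and drop $t$ from its cumulants. Expanding to fourth order in $\xi_t$, the main part of $\mathbb E_{t-1}V(X_t,r^{(t)})$ is

$$\Big(1+\frac{\kappa_2}2\partial_x^2+\frac{\kappa_3}6\partial_x^3+\frac{\kappa_4+3\kappa_2^2}{24}\partial_x^4\Big)V(X_{t-1},r^{(t)}).\tag{13}$$

By (7), $\mathbb E_{t-1}[|\xi_t|^5(1+\xi_t^2/s_t)]\le2\rho^3\kappa_2$. By (8) and (12), the remainder is thus at most

$$C\rho^3S_i^{-3/2}\kappa_2\int w_{S_i}(X_{t-1}-z)\,|g''|(dz).\tag{14}$$

Along the segment from $r^{(t)}$ to $r^{(t-1)}$, the derivative of $V$ is $\mathcal LV$, where

$$\mathcal L=\frac{\kappa_2}2\partial_x^2+\frac{\kappa_3}6\partial_x^3+\frac{\kappa_4}{24}\partial_x^4+\rho^4\kappa_2\partial_x^6.$$

So $V(X_{t-1},r^{(t-1)})$ equals $(1+\mathcal L+\mathcal L^2/2)V(X_{t-1},r^{(t)})$ plus $\mathcal L^3V/6$ at an intermediate admissible point. The terms with at most four derivatives are exactly (13). Every other term has $j\in[5,18]$ derivatives and a coefficient of size at most $C\kappa_2\rho^{j-2}$. By (12) and $S_i\ge\rho^2$, these terms are also bounded by (14).

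Summing over all steps and using (9) and (10),

$$|\mathbb EV(X_T,r^{(T)})-V(0,r^{(0)})|\le C\sum_i\rho^3S_i^{-1/2}a_i\le C\rho^2m_2^{-1/2}.$$

**Step 5: The endpoints.** The kernel $K=K_{r^{(T)}}$ has integral $1$ and mean $0$. Since $g(x)=\int[x-z]_+\,g''(dz)$,

$$V(x,r^{(T)})-g(x)=\int J(x-z)\,g''(dz),\qquad J(x)=\int[x+y]_+K(y)\,dy-[x]_+.$$

By (11), $|J(x)|\le\int_{|y|\ge|x|}|yK(y)|\,dy\le C\rho^2w_{\rho^2}(x)$. Then (9) and (10) give

$$|\mathbb EV(X_T,r^{(T)})-\mathbb Eg(X_T)|\le C\rho^2m_2^{-1/2}.$$

At the other end, $\widehat K_{r^{(0)}}(u)=e^{-m_2u^2/2}e^{\alpha-i\beta}$, where $\beta=m_3u^3/6$ and

$$\alpha=-\rho^2u^2+m_4u^4/24-\rho^4s_0u^6\le m_2u^2/4.$$

The Edgeworth density $\phi_{m_2}-m_3\phi_{m_2}'''/6$ has transform $e^{-m_2u^2/2}(1-i\beta)$. Since $r^{(0)}$ is admissible and $s_0\le3m_2$, the two transforms differ by at most

$$(|\alpha|+\beta^2/2)e^{-m_2u^2/4}\le C\rho^2(u^2+m_2u^4+m_2^2u^6)e^{-m_2u^2/4}.$$

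Divide by $u^2$ and invert. The two kernels then differ by $\Gamma''$ for a Schwartz function $\Gamma$ with $\|\Gamma\|_\infty\le C\rho^2m_2^{-1/2}$. Their integrals against $g$ differ by at most $2\|\Gamma\|_\infty$. Adding the errors proves the theorem. ∎

### C.2 Proof of Theorem 4.3(1)

By Theorem 3.3(1), it remains to prove the bound $C\rho^2$. If $\rho>\mu$, this follows from $d\le1$. Otherwise we verify the hypotheses of Theorem 4.2 with $(m_1,\dots,m_4)=(\mu^2/2,\mu^2,0,0)$, for which the Edgeworth curve is $H_\mu$.

Fix a path, and let $Y$ be the loss of its path product under $P$. It is a sum of independent variables and has cumulants $\sum_t\kappa_{j,t}$. Let $Z\sim\mathcal N(\mu^2/2,\mu^2)$.

For $0<a\le1$, the function $(e^ag_\varepsilon-g_{\varepsilon+a})/(e^a-1)$ lies between the indicators of $[\varepsilon+a,\infty)$ and $(\varepsilon,\infty)$. Hence $\Delta$-tightness implies

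$$|\Pr(Y>\varepsilon)-\Pr(Z>\varepsilon)|\le C\big(a+\Delta(1+e^\varepsilon)/a\big).$$

Take $a=\Delta^{1/4}$ for $e^\varepsilon\le\Delta^{-1/2}$, and use monotonicity and the Gaussian tail for larger $\varepsilon$. The distribution functions of $Y$ and $Z$ then differ by at most $C\Delta^{1/4}$.

Rosenthal's inequality and Definition 4.1 give $\mathbb E|Y|^7\le C(1+\mathbb EY^2)^{7/2}$. If $\mathbb EY^2\ge1$, the Paley–Zygmund inequality then gives $\Pr(Y^2\ge\mathbb EY^2/2)\ge c$. For small $\Delta$, comparison with $Z$ forces $\mathbb EY^2\le C$. Thus $\mathbb E|Y|^7\le C$, and for $1\le j\le4$,

$$|\mathbb EY^j-\mathbb EZ^j|\le C\int|x|^{j-1}\min\{\Delta^{1/4},|x|^{-7}\}\,dx\le C\Delta^{3/28}.$$

The first four cumulants therefore differ by at most $C\Delta^{3/28}\le C\Delta^{1/140}\rho^4$. This is at most $\rho^4$ for small $\Delta$, so Theorem 4.2 applies. ∎

## D Proof of the Barrier for Subsampled Gaussian Mechanisms

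Let $\Lambda=\exp(Z/\sigma-1/(2\sigma^2))$ with $Z$ standard normal, and put $v=\operatorname{Var}\Lambda=e^{1/\sigma^2}-1$.

**Lemma D.1.** *Let $L$ be the loss of one step at rate $q$ under $P$, with characteristic function $\chi_q$, and let $n=\lceil q^{-2}\rceil$. As $q\to0$:*

1. *$L/q\to\Lambda-1$ in total variation and in all moments. The step is $O(q)$-small, uniformly for $\sigma$ in compact subsets of $(0,\infty)$.*
2. *$\chi_q(u)^n\to e^{iuv/2-vu^2/2}$ for each $u$. For small $q$, $|\chi_q(u)|^n\le\exp(-c\min\{u^2,q^{-2}\})$ for all $u$.*

*Proof.* Under $Q$, the likelihood ratio has the law of $1+x$, where $x=q(\Lambda-1)$. For $q\le1/2$ we have $|\ln(1+x)|\le2|x|$. Dominated convergence gives convergence of moments, locally uniformly in $\sigma$. The limiting variance is positive, so the step is $O(q)$-small.

Under $Q$, the density of $L/q$ is $e^{qz}p_\Lambda(1+(e^{qz}-1)/q)$, which converges pointwise to $p_\Lambda(1+z)$. Scheffé's lemma and $\mathrm{TV}(P,Q)\le q$ complete part 1.

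Next, $\mathbb E_PL=\mathbb E[(1+x)\ln(1+x)-x]=q^2v/2+o(q^2)$, since the integrand lies in $[0,x^2]$. Lyapunov's CLT gives the limit in part 2.

The moment bounds give $|\chi_q(w/q)|\le e^{-cw^2}$ on a fixed interval $|w|\le w_0$. Outside it, $|\chi_q(w/q)|\le1-c$ for small $q$, because $L/q$ converges in total variation to a law with a density. Raising these bounds to the power $n$ finishes the proof. ∎

**Proof of Theorem 4.4.**

**Step 1: The schedules.** Put $\ell=k+N+2$. Fix a closed ball of positive radius inside $\{a\in\mathbb R^\ell:1/2<a_1<\dots<a_\ell<1\}$. To each $a$ on its boundary, associate the schedule with $n$ steps at rate $q$ followed by the block $qa_1,\dots,qa_\ell$. Let $X$ be the loss of the first $n$ steps and $Y_a$ the loss of the block, both under $P$.

Map $a$ to the value of $\Psi$, the first $N$ moments of $Y_a$, and $\sum_ia_i^2$. This is a continuous map from an $(\ell-1)$-sphere to $\mathbb R^{\ell-1}$. By the Borsuk–Ulam theorem, it takes the same value at two antipodal points $a,a'$. Their schedules $A,A'$ satisfy part 1.

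**Step 2: The profiles agree.** The two blocks share $N$ moments. So the characteristic functions of the two total losses differ by at most $|\chi_q(u)|^n\min\{2,C|qu|^{N+1}\}$.

For any $\varepsilon'\in\mathbb R$, we have $H(e^{\varepsilon'})=\int g_{\varepsilon'}'(x)\Pr(L>x)\,dx$. The Fourier transform of $g'_{\varepsilon'}$ has modulus $(1+u^2)^{-1/2}$. Parseval's identity and Lemma D.1 give

$$\sup_\gamma|H_A-H_{A'}|\le\int\frac{|\chi_q(u)|^n\min\{2,C|qu|^{N+1}\}}{2\pi|u|\sqrt{1+u^2}}\,du\le Cq^{N+1}+Ce^{-c/q^2}.$$

This proves part 2.

**Step 3: The adaptive rule.** Define

$$\Gamma_q(z)=q^{-1}\big(\mathbb Eg_\varepsilon(\varepsilon+qz+Y_{a'})-\mathbb Eg_\varepsilon(\varepsilon+qz+Y_a)\big).$$

The analyst computes $X$ from the released outputs and selects $A'$ exactly when $\Gamma_q((X-\varepsilon)/q)>0$. Then

$$H_{\rm ad}(e^\varepsilon)-H_A(e^\varepsilon)=q\,\mathbb E\big[\Gamma_q((X-\varepsilon)/q)\big]_+.\tag{15}$$

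By part 2, it suffices to bound (15) below by $cq^2$, uniformly in $\Psi$ and small $q$. Suppose instead that (15) is $o(q^2)$ along some sequence of maps $\Psi$ and rates $q\to0$. Pass to a subsequence on which $a\to\bar a$ and $a'\to\bar a'$. The limits are antipodal, hence distinct, and have equal sums of squares.

Put $Z_a=\sum_ia_i(\Lambda_i-1)$, with independent copies $\Lambda_i$ of $\Lambda$. We have $|q^{-1}g_\varepsilon(\varepsilon+qx)-[x]_+|\le qx^2/2$, and the functions $\Gamma_q$ are $2$-Lipschitz. By Lemma D.1, they converge locally uniformly to

$$\Gamma(z)=\mathbb E[z+Z_{\bar a'}]_+-\mathbb E[z+Z_{\bar a}]_+.$$

**Step 4: The limit is positive somewhere.** Infinitely many cumulants of $\Lambda$ are nonzero. Otherwise the moment–cumulant formula would give $\mathbb E\Lambda^j\le(Cj)^j$, whereas $\mathbb E\Lambda^j=e^{j(j-1)/(2\sigma^2)}$.

If $Z_{\bar a}$ and $Z_{\bar a'}$ had the same law, it would follow that $\sum_i\bar a_i^j=\sum_i(\bar a_i')^j$ for infinitely many $j$. This is impossible for distinct increasing positive vectors, since the last coordinate at which they differ dominates as $j\to\infty$. The laws therefore differ, and $\Gamma\not\equiv0$.

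Both variables are centred, so $\int\Gamma=(\operatorname{Var}Z_{\bar a'}-\operatorname{Var}Z_{\bar a})/2=0$. Hence $\Gamma>0$ on some interval.

**Step 5: The prefix reaches this interval.** Choose a nonzero, smooth, compactly supported $\psi\ge0$ with $[\Gamma_q]_+\ge\psi$ for all small $q$ in the subsequence. Fourier inversion gives

$$q^{-1}\mathbb E\,\psi\Big(\frac{X-\varepsilon}q\Big)=\frac1{2\pi}\int\widehat\psi(-qu)e^{-iu\varepsilon}\chi_q(u)^n\,du\longrightarrow\phi_v(\varepsilon-v/2)\int\psi>0.$$

Here Lemma D.1 gives dominated convergence on $|u|\le1/q$, and the remaining range contributes at most $q^{-1}e^{-c/q^2}\|\widehat\psi\|_1$. So (15) is at least a constant times $q^2$ along the subsequence. This contradiction proves part 3. ∎
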